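# Sets of Desirable Gambles and Finite Representations under Epistemic Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

To reason with a set of desirable gambles, we have to specify it by finitely many statements. Couso and Moral asked how restrictive their representation by basic sets of gambles is, and how epistemic independence can be used in computing with desirable gambles. This paper determines which coherent sets on a finite space can be specified by both means together: as marginals of the natural extension of finitely many basic sets on a larger finite space, under one judgement that two variables are epistemically independent. They are exactly the coherent sets generated by gambles with values in a finitely generated subfield of the reals. If the assessment has to be rational, they are exactly those generated by a recursively enumerable set of rational gambles. In particular, one real parameter is enough to obtain every credal set, and the conditional lower previsions of every coherent set. Zero probabilities are essential. When all the values of both variables have positive lower probability, we obtain exactly the semialgebraic credal sets of strictly positive probabilities.

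**Keywords.** Desirable gambles, epistemic independence, finite representation, zero probabilities, credal sets.

## 1 Introduction

Sets of desirable gambles are the most informative of the models of imprecise probability compared by Walley [17]. They determine a credal set, and their boundary also determines how to condition on events of probability zero. An agent, however, can only make finitely many statements. It is therefore natural to ask how much of this generality can be reached.

Couso and Moral [4] observed that finite lists of gambles cannot even express that an event has upper probability zero. They proposed finite families of *basic sets of gambles*, to which the algorithms of Walley, Pelessoni and Vicig [18] apply, and suggested the more general *open sets of gambles*. Algorithms for such representations were given later in [5, 12]. The credal set is a polytope in all these cases.

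An agent can also make structural judgements. Moral [11] studied epistemic irrelevance for desirable gambles, de Cooman and Miranda [9] constructed the independent natural extension of marginal sets, and De Bock and de Cooman [8] treated credal networks. When the local models are finite unions of open sets, the joint models of [8, 9] are again of this type. Assessments that involve the independent variables jointly were considered, for sets of probability measures, by de Campos and Cozman [2], who used multilinear programming. To our knowledge, the expressive power of such assessments has not been determined. The question combines the problems left open at the end of [4], on the scope of finite representations and on the use of epistemic independence.

In this paper we answer it for finite spaces, allowing the assessment to be made on a refinement of the space of interest. After the definitions (Section 2), we find a necessary condition for a coherent set to have a finite representation, and we solve the cases without independence and with positive lower probabilities (Section 3). Then we show that, thanks to zero probabilities, one judgement of independence can apply linear rules of inference any number of times (Section 4). Finally, Section 5 proves that the necessary condition is sufficient. A coherent set has a finite representation if and only if it is generated by gambles with values in a finitely generated field. It has a rational one if and only if it is generated by a recursively enumerable set of rational gambles.

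The last statement is modelled on Higman's theorem on subgroups of finitely presented groups [10]. A result of a similar type has recently been obtained for entropy cones [19]. Our construction borrows the zero layers of Coletti and Scozzafava [3], and the fact that independence leaves the layers of a joint model partly undetermined (see Cozman [6]). It also uses linear automata [14], the coding of a set of integers by one real constant [15], and the Davis–Putnam–Robinson–Matiyasevich theorem [7].

## 2 Sets of Desirable Gambles and Independence

All spaces of outcomes are finite and non-empty. We write $\mathcal L(\Omega)=\mathbb R^\Omega$ for the set of gambles on $\Omega$, and $f>0$ when $f\ge0$ and $f\neq0$. Events are identified with their indicators. A set $\mathcal D\subseteq\mathcal L(\Omega)$ is *coherent* when:

D1. $0\notin\mathcal D$,

D2. if $f>0$, then $f\in\mathcal D$,

D3. if $f\in\mathcal D$ and $c>0$, then $cf\in\mathcal D$,

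D4. if $f,g\in\mathcal D$, then $f+g\in\mathcal D$.

We denote by $\operatorname{posi}(\mathcal G)$ the set of non-empty finite combinations of elements of $\mathcal G$ with positive coefficients, and put $\operatorname{cone}(\mathcal G)=\operatorname{posi}(\mathcal G)\cup\{0\}$. The set of gambles *generated* by $\mathcal G$ is $\overline{\mathcal G}=\operatorname{posi}(\mathcal G\cup\{f:f>0\})$. A non-negative combination is *trivial* if all its coefficients vanish. Standard facts on polyhedral cones can be found in [13].

A coherent set induces lower previsions and a credal set:
$$\underline P(f|B)=\sup\{c:(f-c)B\in\mathcal D\}\quad(B\ne\emptyset),\qquad \mathcal P_{\mathcal D}=\{P:P(f)\ge0,\ \forall f\in\mathcal D\}.$$
The lower envelope of $\mathcal P_{\mathcal D}$ is $\underline P=\underline P(\cdot|\Omega)$. Every credal set, with lower envelope $\underline P$, is induced by its set of *strictly desirable gambles* $\{f:\underline P(f)>0\text{ or }f>0\}$ [16].

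Following [4], a *basic set* is $(f,B)=\{f+\epsilon B:\epsilon>0\}$, which is a single gamble when $B=\emptyset$. An *open set of gambles* is a set $\{\sum_{i=1}^m\epsilon_ig_i:\epsilon_i>0\}$. An *assessment* will be a finite union $\mathcal F$ of basic sets $(f_i,B_i)$. Its *coefficients* are the values of the $f_i$, and it is *rational* if they are.

Consider now two variables $X$ and $Y$, with joint space $\mathcal X\times\mathcal Y$. Gambles on one factor are regarded as gambles on the product, and $I_x$, $I_y$ are the indicators of $X=x$ and $Y=y$.

**Definition 1** *A set $\mathcal E\subseteq\mathcal L(\mathcal X\times\mathcal Y)$ satisfies the* epistemic independence *of $X$ and $Y$ [9, 11] when:*

I1. $f\in\mathcal E\Leftrightarrow I_xf\in\mathcal E$, *for all $f\in\mathcal L(\mathcal Y)$ and $x\in\mathcal X$,*

I2. $g\in\mathcal E\Leftrightarrow I_yg\in\mathcal E$, *for all $g\in\mathcal L(\mathcal X)$ and $y\in\mathcal Y$.*

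These conditions are preserved by intersections. So there is a smallest set $\mathcal E(\mathcal F)$ that contains $\mathcal F$ and satisfies D2–D4, I1 and I2. When it is coherent, it is the natural extension of $\mathcal F$ under the judgement of independence.

**Definition 2** *A* finite representation *of a coherent set $\mathcal D\subseteq\mathcal L(\Omega)$ consists of spaces $\mathcal X,\mathcal Y$, a surjection $\pi:\mathcal Y\to\Omega$ and an assessment $\mathcal F$ on $\mathcal X\times\mathcal Y$, such that*
$$\mathcal D=\{f\in\mathcal L(\Omega):f\circ\pi\in\mathcal E(\mathcal F)\}.$$
*It is* rational *if $\mathcal F$ is.*

Thus $\mathcal Y$ refines $\Omega$, and $\mathcal D$ is the marginal of $\mathcal E(\mathcal F)$ on $\Omega$. Since $0\notin\mathcal D$, the set $\mathcal E(\mathcal F)$ is then coherent.

## 3 Limits of Finite Representations

We begin by showing that inference cannot leave the field of the coefficients.

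**Lemma 1** *Let $\mathbb K$ be a subfield of $\mathbb R$. Let $\mathcal H\subseteq\mathbb K^n$ be closed under positive combinations with coefficients in $\mathbb K$, and let $T:\mathbb R^m\to\mathbb R^n$ be an injective linear map with a rational matrix. If $Tf\in\operatorname{posi}(\mathcal H)$, then $f\in\operatorname{posi}\{f'\in\mathbb K^m:Tf'\in\mathcal H\}$.*

**Proof:** Write $Tf=\sum_i\lambda_ih_i$, with $h_i\in\mathcal H$ and $\lambda_i>0$. The vectors $\lambda'$ such that $\sum_i\lambda'_ih_i$ is in the range of $T$ form a linear space defined by equations over $\mathbb K$. Its points with coordinates in $\mathbb K$ are dense in it. Hence $\lambda$ is a convex combination of such points with all their coordinates positive. Each of them gives an element $Tf'\in\mathcal H$, and $f'\in\mathbb K^m$ because $T$ has a rational left inverse. By injectivity, $f$ is a convex combination of these $f'$. $\square$

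**Theorem 2** *If $\mathcal D$ has a finite representation with coefficients in a field $\mathbb K\subseteq\mathbb R$, then $\mathcal D=\operatorname{posi}(\mathcal D\cap\mathbb K^\Omega)$. If $\mathbb K=\mathbb Q$, then $\mathcal D\cap\mathbb Q^\Omega$ is recursively enumerable.*

**Proof:** Start with the indicators of the points of $\mathcal X\times\mathcal Y$ and the gambles $f_i+\epsilon B_i$ with $\epsilon>0$ rational. Let $\mathcal H$ be their closure under positive combinations with coefficients in $\mathbb K$ and under the implications in I1 and I2. It consists of $\mathbb K$-valued gambles of $\mathcal E(\mathcal F)$.

The set $\operatorname{posi}(\mathcal H)$ contains $\mathcal F$ and satisfies D2–D4. Each implication in I1 and I2 has the form $Tf\in\mathcal E\Rightarrow T'f\in\mathcal E$, with $T,T'$ injective and rational. By Lemma 1, $\operatorname{posi}(\mathcal H)$ satisfies it too. So $\mathcal E(\mathcal F)=\operatorname{posi}(\mathcal H)$. Applying the lemma to $f\mapsto f\circ\pi$, we get $\mathcal D=\operatorname{posi}(\mathcal H_0)$, where $\mathcal H_0=\{f\in\mathbb K^\Omega:f\circ\pi\in\mathcal H\}$.

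If $\mathbb K=\mathbb Q$, we can enumerate $\mathcal H$, and hence $\mathcal H_0$, by listing all finite derivations. A rational gamble that is a positive combination of rational gambles is also one with rational coefficients. Thus $\mathcal D\cap\mathbb Q^\Omega=\mathcal H_0$. $\square$

**Remark 3.1** *The proof applies to any finite family of judgements of conditional irrelevance, among any number of finite variables, since they all consist of implications of the same form.*

In two special cases the limits are much tighter. If $\mathcal X$ has one element, every coherent set satisfies I1 and I2, so that no judgement is really made.

**Theorem 3** *A coherent set has a finite representation with $|\mathcal X|=1$ if and only if it is a finite union of open sets of gambles.*

**Proof:** In such a representation $\mathcal E(\mathcal F)=\overline{\mathcal F}$. This set consists of the non-trivial combinations $\sum_i(\lambda_if_i+\eta_iB_i)+\sum_y\nu_yI_y$, where $\nu_y\ge0$ and, for each $i$, the numbers $\lambda_i,\eta_i$ are both positive or both zero. Fixing which coefficients vanish, we see that it is a finite union of open sets. Open sets of gambles are the relative interiors of polyhedral cones. Equivalently, they are the non-empty solution sets of finite systems of homogeneous linear equations and strict inequalities. So their inverse images under $f\mapsto f\circ\pi$ are empty or open sets of gambles.

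Conversely, let $\mathcal D=\mathcal O_1\cup\dots\cup\mathcal O_k$, where $\mathcal O_l$ is the open set given by the gambles $g_{li}$, and put $c_l=\sum_ig_{li}$. Take $\mathcal Y=\Omega\times\{0,\dots,k\}$, with the projection $\pi$, and $B_l=\Omega\times\{l\}$. Let $\mathcal F$ consist of the basic sets $(g_{li}\circ\pi,B_l)$ and the gambles $c_l\circ\pi-B_l$. Then $(g_{li}+\epsilon c_l)\circ\pi\in\overline{\mathcal F}$ for all $\epsilon>0$. Every $f\in\mathcal O_l$ is a positive combination of the $g_{li}+\epsilon c_l$ for $\epsilon$ small enough, so $f\circ\pi\in\overline{\mathcal F}$.

Now assume that $f\circ\pi\in\overline{\mathcal F}$. We can write
$$f\circ\pi=h\circ\pi+\sum_l(\eta_l-\mu_l)B_l+p,\qquad h=\sum_{l,i}\lambda_{li}g_{li}+\sum_l\mu_lc_l,$$
with $p\ge0$ and non-negative coefficients, where $\eta_l>0$ exactly when some $\lambda_{li}>0$. On $\Omega\times\{0\}$ this gives $f\ge h$. There are three cases:

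- All the coefficients vanish. Then $p>0$, and so $f>0$.
- For some $l$ we have $\eta_l>0=\mu_l$. On $B_l$ we get $f\ge h+\eta_l$. As $h$ is a limit of gambles of $\mathcal D$, $f$ dominates one of them.
- Otherwise, $h$ is a non-empty sum of elements of the sets $\mathcal O_l$, and $f\ge h\in\mathcal D$.

In all cases $f\in\mathcal D$. In particular $\overline{\mathcal F}$ is coherent, so it equals $\mathcal E(\mathcal F)$. $\square$

Basic sets are therefore as expressive as open sets, once the space can be refined.

For the second case, call a representation *positive* if all the events $X=x$ and $Y=y$ have positive lower probability under $\mathcal E(\mathcal F)$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. We use two results from [1, Chapter 2]. Projections of semialgebraic sets are semialgebraic. A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities.

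**Theorem 4** *A credal set is induced by a coherent set with a positive finite representation if and only if it is semialgebraic and all its probabilities are strictly positive.*

**Proof:** Take a positive representation, and let $\mathcal Q=\{P:P(f_i)\ge0,\ \forall i\}$ be the polytope of its assessment. Let $\mathcal P\subseteq\mathcal Q$ be the credal set of $\mathcal E(\mathcal F)$, and $\mathcal P_Y$ its set of marginals on $\mathcal Y$. We claim that
$$\mathcal P_Y=\operatorname{conv}\{P_2:\ P_1\otimes P_2\text{ is strictly positive and belongs to }\mathcal Q,\text{ for some }P_1\}.\tag{1}$$

If $P\in\mathcal Q$ is a strictly positive product, then $\{h:P(h)\ge0\}$ contains $\mathcal F$ and satisfies D2–D4, I1 and I2. So $P\in\mathcal P$, which gives one inclusion.

For the other, note that $P(\cdot|x)\in\mathcal P_Y$ for every $P\in\mathcal P$ and every $x$. Otherwise, separation would give $f\in\mathcal L(\mathcal Y)$ with $P(f|x)<0<\underline P(f)$. Then $f$, and hence $I_xf$, would be desirable, although $P(I_xf)<0$. If the marginal $\sum_xP(x)P(\cdot|x)$ is an extreme point of $\mathcal P_Y$, all the $P(\cdot|x)$ must therefore be equal to it. So $P$ is a product, and it is strictly positive because the representation is positive. This proves (1).

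By Carathéodory's theorem and the result on projections, $\mathcal P_Y$ is semialgebraic. The credal set on $\Omega$ is its image under $\pi$, as both have the same lower envelope. So it has the stated properties.

Conversely, let $\mathcal S$ be a semialgebraic credal set with $s(\omega)\ge\delta>0$ for all $s\in\mathcal S$ and $\omega\in\Omega$. Inside the simplex, write $\mathcal S=\bigcup_j\bigcap_i\{p_{ji}\ge0\}$, with polynomials such that $|p_{ji}|\le1$. Then $s\in\mathcal S$ if and only if $\prod_j\sum_i(p_{ji}(s)-z_{ji})^2=0$ for some $z_{ji}\in[0,1]$. Introducing new unknowns for the monomials, we obtain a system of equations of degree at most two in $(s,z)$, with $z\in[0,1]^m$, whose solutions project onto $\mathcal S$.

Let $\mathcal X=\mathcal Y=\Omega\cup\{y_1,y_1',\dots,y_m,y_m'\}$. Let $\pi$ fix $\Omega$ and send the new points to some $\omega_0\in\Omega$. Choose $\eta>0$ with $3m\eta<\delta$, and code $(s,z)$ by
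$$q(y_i)=\eta(1+z_i),\qquad q(y_i')=\eta(2-z_i),\qquad q(\omega_0)=s(\omega_0)-3m\eta,$$
with $q(\omega)=s(\omega)$ at the remaining points. For probabilities $s\ge\delta$ and $z\in[0,1]^m$, these codes form a polytope $\mathcal Q_0$ of strictly positive probabilities. The pair $(s,z)$ is an affine function of $q$, and $s$ is the image of $q$ under $\pi$.

Our system is quadratic in $q$, hence linear in $P=q\otimes q$. Let $\mathcal Q$ be the polytope of those $P$ that satisfy these linear equations and have two equal marginals belonging to $\mathcal Q_0$. Its products are exactly the $q\otimes q$ where $q$ codes a solution. Write $\mathcal Q=\{P:P(f_i)\ge0,\ \forall i\}$, and assess the basic sets $(f_i,\mathcal X\times\mathcal Y)$.

The set $\{h:P(h)>0\text{ for all products }P\in\mathcal Q\}$ is coherent, satisfies I1 and I2, and contains $\mathcal F$. So $\mathcal E(\mathcal F)$ is coherent. Its credal set is contained in $\mathcal Q$, so the representation is positive. By (1), it induces $\mathcal S$. $\square$

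## 4 Independence and Zero Layers

Condition I1 moves a desirable gamble from one value of $X$ to another. An assessed gamble can exchange a gamble placed at one value for a different gamble placed at another. Alternating these steps gives an iterative process. In this section we show that zero layers allow us to control exactly what it produces.

**Definition 3** *A* system of rules *consists of cones $R_1,\dots,R_k\subseteq\mathbb R^N_+\times\mathbb R^N_+$, with $k\ge1$, and $S\subseteq\mathbb R^N_+\times\mathcal L(\Omega)$, each given by finitely many generators. We require $b\ne0$ for each generator $(a,b)$ of an $R_l$, and $c\neq0$ for each generator $(c,g)$ of $S$. Let $O\subseteq\mathbb R^N_+$ be the smallest convex cone containing $0$ such that, for every $l$,*
$$(a,b)\in R_l,\ a\in O\ \Rightarrow\ b\in O.$$
*A gamble $g$ is an* output *if $(c,g)\in S$ for some $c\in O\setminus\{0\}$.*

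Here $\mathbb R^N_+$ is the closed non-negative orthant. Throughout the section we fix a system whose outputs generate a coherent set $\mathcal D$, and we construct a representation of $\mathcal D$.

Let $V=(\mathbb R^N)^k$, with one block for each rule. Let $\iota_l:\mathbb R^N\to V$ be the inclusion of block $l$, and $\Pi$ the cyclic shift of the blocks. Take
$$\mathcal X=\{0,1,2\},\qquad\mathcal Y=\mathcal Y_0\cup\mathcal Y_1\cup\dots\cup\mathcal Y_4.$$
The *layers* $\mathcal Y_j$ are disjoint, $\mathcal Y_0=\Omega$, and the other four are copies of $\{0,\dots,Nk\}$. The map $\pi$ is the identity on $\mathcal Y_0$ and is arbitrary elsewhere. From now on, $I_0,I_1,I_2$ refer to the values of $X$.

For $u\in V$ and $j\ge1$, let $u^{(j)}$ be the gamble with values $(-\sum_\alpha u_\alpha,u_1,\dots,u_{Nk})$ on $\mathcal Y_j$ and zero elsewhere. This identifies $V$ with the gambles on $\mathcal Y_j$ whose values add up to zero.

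We define five *links* $j\to j'$ between layers. Each is a finite list of pairs of vectors of $V$. Below, $e$ ranges over the unit vectors of $V$.

- The links $2\to1$, $3\to2$ and $4\to3$ have the pairs $(e,e)$.
- The link $2\to3$ has the pairs $(e,\Pi e)$.
- The link $3\to4$ has the pairs $(\iota_la,\iota_lb)$, for each $l$ and each generator $(a,b)$ of $R_l$.

If $(a,b)$ is a non-trivial non-negative combination of the pairs of one link, then
$$b\ge0,\qquad b\ne0,\qquad a\in O^k\Rightarrow b\in O^k.\tag{2}$$

The assessment $\mathcal F$ consists of single gambles of two kinds. For each pair $(a,b)$ of each link $j\to j'$, it contains
$$I_{j+1-j'}\,b^{(j')}-I_1\,a^{(j)}.\tag{3}$$
For each generator $(c,g)$ of $S$, it contains
$$I_2\,(g\circ\pi)-I_1\,(\iota_1c)^{(1)}-I_0\,(\iota_1c)^{(2)}.\tag{4}$$
The premise $c$ is subtracted twice in (4), at different values of $X$. This will prevent the desirability of $-g$ from sending information back to the other layers.

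**Lemma 5** *If $\mathcal E$ contains $\mathcal F$ and satisfies D2–D4 and I1, then $f\circ\pi\in\mathcal E$ for all $f\in\mathcal D$.*

**Proof:** For $j\ge1$, consider the convex cone $O_j=\{u\ge0:u^{(j)}\in\mathcal E\}\cup\{0\}$. Let $(a,b)$ be a non-trivial non-negative combination of the pairs of a link $j\to j'$, with $a\in O_j$. By I1, $I_1a^{(j)}\in\mathcal E\cup\{0\}$. Adding the corresponding combination of the gambles (3) gives $I_{j+1-j'}b^{(j')}\in\mathcal E$. By I1 again, $b\in O_{j'}$.

It follows that $O_4\subseteq O_3\subseteq O_2\subseteq O_1$ and $\Pi O_2\subseteq O_3$. So $\Pi O_3\subseteq O_3$, and the cone $O'=\{u:\iota_lu\in O_3\}$ does not depend on $l$. The link $3\to4$ shows that $O'$ is closed under every $R_l$. Hence $O\subseteq O'$.

Let $(c,g)\in S$, with $c\in O\setminus\{0\}$. Then $\iota_1c\in O_1\cap O_2$, so $I_1(\iota_1c)^{(1)}$ and $I_0(\iota_1c)^{(2)}$ belong to $\mathcal E$. Adding a combination of the gambles (4) gives $I_2(g\circ\pi)\in\mathcal E$, and thus $g\circ\pi\in\mathcal E$. The result follows from D2–D4. $\square$

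To prove that nothing else is inferred about $\Omega$, we build a coherent set that satisfies the independence and contains $\mathcal F$. Put $\mathcal C_0=\mathcal D$ and, for $j\ge1$,
$$\mathcal C_j=\Big\{f\in\mathcal L(\mathcal Y_j):\sum_yf(y)>0\Big\}\cup\{u^{(j)}:u\in O^k\setminus\{0\}\}.$$
Each $\mathcal C_j$ is coherent on $\mathcal Y_j$, because $O^k$ is a convex cone of non-negative vectors.

We call $\{i\}\times\mathcal Y_j$ the *cell* $(i,j)$. For $s=0,\dots,6$, the *diagonal* $\Delta_s$ is the union of the cells with $i+j=s$. The following table gives the diagonal of each cell.

| | $\mathcal Y_0$ | $\mathcal Y_1$ | $\mathcal Y_2$ | $\mathcal Y_3$ | $\mathcal Y_4$ |
|---|---|---|---|---|---|
| $X=0$ | 0 | 1 | 2 | 3 | 4 |
| $X=1$ | 1 | 2 | 3 | 4 | 5 |
| $X=2$ | 2 | 3 | 4 | 5 | 6 |

The gambles (3) of a link leaving layer $j$ vanish outside $\Delta_{j+1}$. For $s=3,4,5$, let $\mathcal F_s$ be the set of those with $j=s-1$, regarded as gambles on $\Delta_s$. The gambles (4) vanish on $\Delta_0\cup\Delta_1$. Let $\mathcal F_2$ be the set of their restrictions to $\Delta_2$. The other $\mathcal F_s$ are empty.

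Let $\mathcal T_s\subseteq\mathcal L(\Delta_s)$ be the positive hull of $\mathcal F_s$ and of the sets $\mathcal C_j$, each placed on its cell of $\Delta_s$ (if it has one) and extended by zero.

**Lemma 6** *If $h\in\mathcal T_s$ vanishes outside a cell $(i,j)$ of $\Delta_s$, then its restriction to that cell belongs to $\mathcal C_j$. In particular, $\mathcal T_s$ is coherent.*

**Proof:** Write $h=A+\sum_{j'}w_{j'}$, where $A$ is a non-negative combination of $\mathcal F_s$, and $w_{j'}\in\mathcal C_{j'}\cup\{0\}$ is placed on the cell of layer $j'$. If the combination $A$ is trivial, some $w_{j'}$ is non-zero. It can only be $w_j$, and the claim holds. Assume that $A$ is non-trivial.

The values of $A$ add up to zero on every cell of a layer $j'\ge1$. So, for $j'\ge1$ different from $j$, the values of $w_{j'}$ add up to zero. If $j\ge1$ and $w_j$ has positive sum, so does $h$, and the claim holds. We may therefore assume that $w_{j'}=u_{j'}^{(j')}$, with $u_{j'}\in O^k$, for all $j'\ge1$.

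- Let $s=2$. Then $A$ comes from some $(c,g)\in S$ with $c\neq0$, and the restrictions of $h$ to the three cells are
$$g+w_0,\qquad(u_1-\iota_1c)^{(1)},\qquad(u_2-\iota_1c)^{(2)}.$$
At least one of the last two vanishes. So $c\in O$, and $g$ is an output. Then $g+w_0\in\mathcal D$. This gamble is non-zero, so $j=0$ and the claim holds.

- Let $s\in\{3,4,5\}$. Some link $s-1\to j'$ contributes a non-trivial combination $(a,b)$ to $A$. The restriction of $h$ to the cell of layer $j'$ is $(u_{j'}+b)^{(j')}$, which is non-zero by (2). So $j'=j$. No other link contributes, as it would give a second non-zero cell. The restriction to the cell of layer $s-1$ is then $(u_{s-1}-a)^{(s-1)}$, and it vanishes. Hence $a\in O^k$. By (2), $u_j+b\in O^k\setminus\{0\}$, and the claim holds.

Since no $\mathcal C_j$ contains zero, we get $0\notin\mathcal T_s$. The other axioms hold by construction. $\square$

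We now let each diagonal be infinitely more plausible than the next one. Define
$$\mathcal M=\{h\neq0:\ h|_{\Delta_s}\in\mathcal T_s\text{ for the least }s\text{ such that }h|_{\Delta_s}\neq0\}.$$

**Lemma 7** *The set $\mathcal M$ is coherent, contains $\mathcal F$, and satisfies I1 and I2. Moreover, $f\circ\pi\in\mathcal M$ if and only if $f\in\mathcal D$.*

**Proof:** Axioms D1–D3 are clear. For D4, take two gambles of $\mathcal M$. If their first non-zero diagonals differ, the earlier one decides the sum. If both are $\Delta_s$, the sum of the restrictions is in $\mathcal T_s$, and it is non-zero by Lemma 6. Each gamble of $\mathcal F$ vanishes before some diagonal $\Delta_s$ and restricts on it to an element of $\mathcal F_s\subseteq\mathcal T_s$. So $\mathcal F\subseteq\mathcal M$.

Let $g\in\mathcal L(\mathcal X)$ and $f\in\mathcal L(\mathcal Y)$ be non-zero. Let $i$ be the least value with $g(i)\ne0$, and $j$ the least layer with $f|_{\mathcal Y_j}\ne0$. The first non-zero diagonal of the product $gf$ is $\Delta_{i+j}$, and its only non-zero cell there is $(i,j)$. By Lemma 6 and the definition of $\mathcal T_{i+j}$,
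$$gf\in\mathcal M\ \Leftrightarrow\ g(i)\,f|_{\mathcal Y_j}\in\mathcal C_j.\tag{5}$$
If $g>0$, this says that $f|_{\mathcal Y_j}\in\mathcal C_j$, whatever $g$ is. Comparing $g=1$ with $g=I_x$ gives I1. If $f>0$, it says that $g(i)>0$, whatever $f$ is, and this gives I2. Finally, for a non-zero $f\in\mathcal L(\Omega)$, the first non-zero layer of $f\circ\pi$ is $\mathcal Y_0$, and $\mathcal C_0=\mathcal D$. $\square$

**Theorem 8** *If the outputs of a system of rules generate a coherent set $\mathcal D$, then the gambles (3) and (4) give a finite representation of $\mathcal D$ with $|\mathcal X|=3$.*

**Proof:** The marginal of $\mathcal E(\mathcal F)$ contains $\mathcal D$ by Lemma 5. It is contained in $\mathcal D$ because $\mathcal E(\mathcal F)\subseteq\mathcal M$, by Lemma 7. $\square$

**Example 1** *Let $B$ be a non-empty proper subset of $\Omega$, and $N=2$. Let $R_1$ be generated by $(0,e_1)$, let $R_2$ be generated by $(e_1,e_1+e_2)$ and $(e_2,e_2)$, and let $S$ be generated by $(e_1,1)$ and $(e_2,-B)$. Then $O=\operatorname{cone}\{e_1+me_2:m\in\mathbb N\}$, and the outputs are the positive combinations of the gambles $1-mB$. They express that $\overline P(B)=0$. Without independence, no finite list of gambles can do this [4, Example 3].*

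## 5 Finitely Representable Sets of Gambles

It remains to find out what systems of rules can produce. We use an intermediate device that is easier to program. The set $\mathbb N$ includes zero.

**Definition 4** *A* linear machine *consists of non-negative $d\times d$ matrices $A_1,\dots,A_q$, an initial vector $z_\emptyset\in\mathbb R^d_+$, a polyhedral cone $\Gamma\subseteq\mathbb R^d$ and a linear map $G:\mathbb R^d\to\mathcal L(\Omega)$. For words $w$ in the letters $1,\dots,q$, define $z_{w\sigma}=A_\sigma z_w$. The machine* accepts *the gambles $Gz_w$ such that $z_w\in\Gamma$.*

The difficulty in simulating a machine comes from convexity. A mixture of vectors $z_w$ can be in $\Gamma$ although some of them are not. To deal with this, we start a counter after the test, and require it to stop at a number that identifies the word. All the terms of a tested mixture share the same counter, so a mixture of different words can never meet the requirement.

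**Lemma 9** *For every linear machine there is a system of rules whose outputs are exactly the positive combinations of accepted gambles. Only one generator depends on $z_\emptyset$, and it is an integer affine function of $z_\emptyset$. The other generators are rational if the matrices, $\Gamma$ and $G$ are.*

**Proof:** We may assume that no $A_\sigma$ has a zero column. To achieve this, add a coordinate that is initially zero, is ignored by $\Gamma$ and $G$, and is replaced at each step by the sum of all the coordinates.

Number the words by $\kappa(\emptyset)=0$ and $\kappa(w\sigma)=q\kappa(w)+\sigma$. This numbering is injective. For $j\in\mathbb N$, and writing $\kappa=\kappa(w)$, put
$$\varphi(w)=(1,\kappa,\kappa^2,z_w)\in U=\mathbb R^{d+3},\qquad\psi(w,j)=(\varphi(w),j,j\kappa,j^2)\in U'=\mathbb R^{d+6}.$$
Expanding $(q\kappa+\sigma)^2$, $(j+1)\kappa$ and $(j+1)^2$, we find non-negative matrices without zero columns such that
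$$\Phi_\sigma\varphi(w)=\varphi(w\sigma),\qquad J\varphi(w)=\psi(w,0),\qquad\Psi\psi(w,j)=\psi(w,j+1).$$
There is also an integer linear form $\delta$ on $U'$ with $\delta(\psi(w,j))=(\kappa(w)-j)^2$. None of these maps depends on $z_\emptyset$. Let $z(\cdot)$ denote the projection of $U$ or $U'$ onto the coordinates that hold $z_w$.

In $\mathbb R^N=U\oplus U'$, take the following rules:

- $\operatorname{cone}\{(0,\varphi(\emptyset))\}$,
- $\{(u,\Phi_\sigma u):u\in U,\ u\ge0\}$, one rule for each letter $\sigma$,
- $\{(u,Ju):u\in U,\ u\ge0,\ z(u)\in\Gamma\}$,
- $\{(v,\Psi v):v\in U',\ v\ge0\}$.

Let $S=\{(v,Gz(v)):v\in U',\ v\ge0,\ \delta(v)=0\}$. These cones are polyhedral. They have finitely many non-zero generators, which can be taken rational when the data are, and which satisfy the requirements of Definition 3.

Put $W=\operatorname{cone}\{\varphi(w):w\text{ a word}\}$. Let $W'$ be the set of finite sums $\sum_j\Psi^jJu_j$, with $u_j\in W$ and $z(u_j)\in\Gamma$. The rules produce every element of $W\oplus W'$, and this convex cone is closed under them. Hence $O=W\oplus W'$.

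Let $v=\sum_j\Psi^jJu_j\in W'$ be non-zero, with $\delta(v)=0$. Write $u_j=\sum_w\lambda_{jw}\varphi(w)$, with $\lambda_{jw}\ge0$. Then
$$0=\delta(v)=\sum_{j,w}\lambda_{jw}\,(\kappa(w)-j)^2.$$
So each non-zero $u_j$ is a positive multiple of $\varphi(w)$, for the unique word with $\kappa(w)=j$. As $z(u_j)\in\Gamma$, we get $z_w\in\Gamma$. Thus $Gz(v)$ is a positive combination of accepted gambles.

Conversely, if $z_w\in\Gamma$, then $v=\psi(w,\kappa(w))$ belongs to $W'$ and yields the output $Gz_w$. Positive combinations of outputs are outputs. $\square$

The next machine can write any gamble with values in a given finitely generated ring. It reads from the digits of a real number whether that gamble is desirable.

**Lemma 10** *Let $r_1,\dots,r_p>0$, with $p\ge0$, and let $\mathcal D$ be coherent. Some linear machine accepts exactly the gambles of $\mathcal D$ with values in $\mathbb Z[r_1,\dots,r_p]$. It depends on $\mathcal D$ only through one coordinate $t\in[0,1/3]$ of its initial vector. If $p=0$, all its other data are integers.*

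**Proof:** One coordinate is constantly $1$, so affine operations and tests can be written linearly. The others are $\mu,\kappa_1,\kappa_2,\tau,\alpha$, and $u^+_\omega,u^-_\omega$ for $\omega\in\Omega$. Initially $\mu=1$, $\tau=t$, and the rest are zero. We put $Gz=u^+-u^-$.

There are $\beta=1+p+2|\Omega|$ *writing letters*, numbered from $1$ to $\beta$. They perform the operations
$$\mu\leftarrow1,\qquad\mu\leftarrow r_i\mu,\qquad u^+_\omega\leftarrow u^+_\omega+\mu,\qquad u^-_\omega\leftarrow u^-_\omega+\mu.$$
Writing letter number $\sigma$ also performs $\kappa_1\leftarrow\beta\kappa_1+\sigma$. There are two more letters. One performs $(\kappa_2,\tau)\leftarrow(\kappa_2+1,4\tau)$, and the other $\alpha\leftarrow\alpha+1$. All these matrices are non-negative.

The value $j$ of $\kappa_1$ determines the sequence of writing letters that has been used, and hence the current gamble $g_j=u^+-u^-$. The gambles $g_j$, $j\in\mathbb N$, are exactly those with values in $\mathbb Z[r_1,\dots,r_p]$, because each element of this ring is a difference of two sums of monomials. Define
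$$Z=\{j:g_j\in\mathcal D\},\qquad t=\sum_{j\in Z}4^{-j}.$$
As $g_0=0$, we have $0\notin Z$ and $t\le1/3$. Let $\Gamma$ be given by $\kappa_1=\kappa_2$ and $1\le\tau-4\alpha\le2$.

When $\kappa_2=j$, we have $\tau=4^jt=4n_j+\chi_j+\theta_j$. Here $n_j\in\mathbb N$, $0\le\theta_j\le1/3$, and $\chi_j$ is $1$ if $j\in Z$ and $0$ otherwise. So the inequalities hold exactly when $j\in Z$ and $\alpha=n_j$. Since $\kappa_2$ and $\alpha$ can be given any natural values, the accepted gambles are the $g_j$ with $j\in Z$. $\square$

For rational representations, a program takes the place of the real number. The Davis–Putnam–Robinson–Matiyasevich theorem [7] states that every recursively enumerable subset of $\mathbb N^n$ has the form $\{u:\exists y\in\mathbb N^m,\ Q(u,y)=0\}$, for some $m$ and some integer polynomial $Q$.

**Lemma 11** *Every recursively enumerable subset of $\mathbb Z^\Omega$ is the set of gambles accepted by a linear machine with integer data.*

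**Proof:** Choose a polynomial $Q(u^+,u^-,y)$ for the set of pairs $(u^+,u^-)\in\mathbb N^\Omega\times\mathbb N^\Omega$ such that $u^+-u^-$ is in the given subset. The state of the machine lists the values of all the monomials of degree at most $\max(1,\deg Q)$ at a point $(u^+,u^-,y)$. Initially this point is the origin. There is one letter for each variable, which increases it by one. By the binomial formula, it acts on the monomials by a non-negative integer matrix. Both the test $Q=0$ and the gamble $u^+-u^-$ are linear in the state, and they define $\Gamma$ and $G$. $\square$

We can now prove the main result.

**Theorem 12** *Let $\mathcal D$ be a coherent set of desirable gambles on a finite space $\Omega$.*

1. *$\mathcal D$ has a finite representation if and only if it is generated by gambles whose values all lie in one field of the form $\mathbb Q(r_1,\dots,r_p)$, with $r_1,\dots,r_p\in\mathbb R$.*
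2. *$\mathcal D$ has a rational finite representation if and only if it is generated by a recursively enumerable set of rational gambles.*

*In both cases, the representation can be chosen with $|\mathcal X|=3$ and with an assessment consisting of finitely many single gambles.*

**Proof:** Necessity follows from Theorem 2, applied to the field generated by the coefficients.

For sufficiency in 1, we may assume that all the $r_i$ are positive. Clearing denominators, each generator is a positive multiple of a gamble with values in $\mathbb Z[r_1,\dots,r_p]$. So $\mathcal D$ is generated by the gambles accepted by the machine of Lemma 10.

In 2, the rational gambles of $\mathcal D$ are the positive rational combinations of the generators and of the indicators of points. So $\mathcal D\cap\mathbb Z^\Omega$ is recursively enumerable, and it generates $\mathcal D$. Lemma 11 gives a machine that accepts exactly this set.

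In both cases, Lemma 9 and Theorem 8 give the representation, and it is rational in the second. $\square$

**Remark 5.1** *By Remark 3.1, allowing more variables and finitely many judgements of conditional irrelevance would not enlarge either class. Neither class changes if we impose only I1, or if we strengthen I1 and I2 by conditioning on all non-empty events about one variable. Indeed, Lemma 5 uses only I1, and (5) shows that $\mathcal M$ satisfies the stronger conditions.*

The condition in the first part of the theorem places no restriction on lower previsions. It also follows from a simple additional axiom, in which $\operatorname{supp}(f)=\{\omega:f(\omega)\ne0\}$:

A. if $f\in\mathcal D$, then $f-\epsilon\operatorname{supp}(f)\in\mathcal D$ for some $\epsilon>0$.

Sets of strictly desirable gambles satisfy this axiom. So do the sets associated with sequences of probability measures in [4, Theorem 14].

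**Corollary 13** *For each $\Omega$ there are a refinement $\mathcal Y$, a finite set $\mathcal F_0$ of rational gambles on $\{0,1,2\}\times\mathcal Y$, and two more rational gambles $h_0,h_1$, with the following property. For every coherent $\mathcal D\subseteq\mathcal L(\Omega)$ there is $t\in[0,1/3]$ such that*
$$\mathcal F_0\cup\{h_0+th_1\}$$
*represents a coherent set $\mathcal D'\subseteq\mathcal D$ with the same credal set as $\mathcal D$, and the same $\underline P(f|B)$ for all $f$ and all $B\ne\emptyset$. If $\mathcal D$ satisfies Axiom A, then $\mathcal D'=\mathcal D$.*

**Proof:** Take $\mathcal D'=\operatorname{posi}(\mathcal D\cap\mathbb Q^\Omega)$, which is coherent. Apply Lemma 10 with $p=0$, then Lemma 9 and Theorem 8. Only one gamble of type (3) depends on $\mathcal D$, and it is a rational affine function of $t$.

Suppose that $(f-c)B\in\mathcal D$ and $c'<c$. There is a rational gamble $h$ with $(f-c)B\le h\le(f-c')B$. Then $h\in\mathcal D'$, and so $(f-c')B\in\mathcal D'$. This shows that the lower previsions agree, and hence so do the credal sets. Under Axiom A, the same argument with $B=\operatorname{supp}(f)$, $c=\epsilon$ and $c'=0$ shows that every $f\in\mathcal D$ is in $\mathcal D'$. $\square$

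**Corollary 14** *A credal set with lower envelope $\underline P$ is induced by a coherent set with a rational finite representation if and only if $\{f\in\mathbb Q^\Omega:\underline P(f)>0\}$ is recursively enumerable.*

**Proof:** If $\mathcal D$ induces the credal set, then $\underline P(f)>0$ exactly when $f-c\in\mathcal D$ for some rational $c>0$. So necessity follows from Theorem 2. Conversely, the cone $\{f:\underline P(f)>0\}$ is topologically open, so its rational elements generate the set of strictly desirable gambles. Theorem 12 applies to this set. $\square$

**Example 2** *On three outcomes, consider the closed convex hull of the probabilities*
$$\Big(\tfrac13+\tfrac1{10m},\ \tfrac13+\tfrac1{10m^2},\ \tfrac13-\tfrac1{10m}-\tfrac1{10m^2}\Big),\qquad m=1,2,\dots$$
*The lower prevision of a rational gamble can be computed to any precision, so Corollary 14 gives a rational representation. The points lie on a parabola, and the set of extreme points is countably infinite. Hence the credal set is not semialgebraic. By Theorem 4, in each of its representations some value of $X$ or $Y$ has lower probability zero, although no outcome of $\Omega$ does.*

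**Example 3** *Let $\mathcal P$ be a closed disc in the interior of the triangle of probabilities on three outcomes, and let $\mathcal D=\{f\neq0:P(f)\ge0,\ \forall P\in\mathcal P\}$. This is the coherent set associated with regular extension in [4]. It has one extreme ray for each tangent to the disc. A finitely generated field is countable, so Theorem 2 shows that $\mathcal D$ has no finite representation. Its conditional lower previsions can nevertheless be represented, by Corollary 13.*

## 6 Conclusions

We have determined what can be specified on a finite space by finitely many basic sets of gambles on a refinement. Without independence, we obtain the coherent finite unions of open sets. With one judgement of epistemic independence and positive lower probabilities, we obtain the semialgebraic credal sets of strictly positive probabilities. When zero probabilities are allowed, the same judgement gives every coherent set generated over a finitely generated field and, with rational assessments, every coherent set generated by a recursively enumerable set of rational gambles.

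These results concern expressive power, and they do not give efficient algorithms. The parameter of Corollary 13 may carry infinitely much information. For rational representations, desirability of a rational gamble can always be confirmed by a finite derivation. But Corollary 14 also applies to the constraint $P(B)\ge\theta$ when $\theta$ is a non-computable limit of a computable increasing sequence of rationals, and then desirability is undecidable. So general algorithms need restrictions on the assessments, such as the locality assumed in credal networks.

One case remains open. A variable $X$ with one value gives only finite unions of open sets, and three values give all the finitely representable sets. We do not know which sets can be represented when $X$ is binary.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (Berlin, 1998).

[2] C.P. de Campos and F.G. Cozman, Computing lower and upper expectations under epistemic independence, *International Journal of Approximate Reasoning* 44, 2007, 244–260.

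[3] G. Coletti and R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer (Dordrecht, 2002).

[4] I. Couso and S. Moral, Sets of desirable gambles and credal sets, *Proceedings of ISIPTA '09* (Durham, 2009).

[5] I. Couso and S. Moral, Sets of desirable gambles: conditioning, representation, and precise probabilities, *International Journal of Approximate Reasoning* 52, 2011, 1034–1055.

[6] F.G. Cozman, Independence for full conditional probabilities: structure, factorization, non-uniqueness, and Bayesian networks, *International Journal of Approximate Reasoning* 54, 2013, 1261–1278.

[7] M. Davis, Hilbert's tenth problem is unsolvable, *American Mathematical Monthly* 80, 1973, 233–269.

[8] J. De Bock and G. de Cooman, Credal networks under epistemic irrelevance: the sets of desirable gambles approach, *International Journal of Approximate Reasoning* 56, 2015, 178–207.

[9] G. de Cooman and E. Miranda, Irrelevant and independent natural extension for sets of desirable gambles, *Journal of Artificial Intelligence Research* 45, 2012, 601–640.

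[10] G. Higman, Subgroups of finitely presented groups, *Proceedings of the Royal Society of London A* 262, 1961, 455–475.

[11] S. Moral, Epistemic irrelevance on sets of desirable gambles, *Annals of Mathematics and Artificial Intelligence* 45, 2005, 197–214.

[12] E. Quaeghebeur, The CONEstrip algorithm. In: *Synergies of Soft Computing and Statistics for Intelligent Data Analysis*, Springer (Berlin, 2013) 45–54.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press (Princeton, 1970).

[14] M.P. Schützenberger, On the definition of a family of automata, *Information and Control* 4, 1961, 245–270.

[15] H.T. Siegelmann and E.D. Sontag, Analog computation via neural networks, *Theoretical Computer Science* 131, 1994, 331–360.

[16] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall (London, 1991).

[17] P. Walley, Towards a unified theory of imprecise probability, *International Journal of Approximate Reasoning* 24, 2000, 125–148.

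[18] P. Walley, R. Pelessoni and P. Vicig, Direct algorithms for checking consistency and making inferences from conditional probability assessments, *Journal of Statistical Planning and Inference* 126, 2004, 119–151.

[19] Universal linear images of entropy and rank cones, arXiv:2612.24922, 2026.
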